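\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TF}{\texttt{TF}_{\hat\theta}}
\newcommand{\Alg}{\texttt{Alg}^*}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Cs}{C_{\sigma^2}}
\newcommand{\Dx}{\Delta_{\mathrm{Exploit}}}
\newcommand{\dpi}{\,\mathrm{d}\pi}

\title{The OMGPT Regret Bound without Covering:\\ A Short Proof through Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Wang, Chen, Talluri and Li for OMGPT, a transformer pre-trained for operational decision making. The difficulty in that bound is to show that a Bayesian posterior concentrates although the data are collected adaptively. The original proof packs the environment space at a continuum of scales and integrates the resulting tail estimates. We replace this construction by one deterministic inequality: under a concave log-likelihood, the posterior density is bounded pointwise by a multiple of a fractional power of the likelihood. Two exponential moments and Markov's inequality then finish the argument. We recover the original bound in its explicit form, with one term removed and a smaller leading constant. On a space of $n$ environments, the same argument improves the problem-independent bound by a factor of order $n$.
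\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider a decision maker who acts for $T$ periods in an environment with an unknown parameter $\gamma\in\mathbb{R}^d$. Each action earns a reward and also determines what can be learned about $\gamma$. A standard instance is a seller who sets prices without knowing the demand curve. For such problems, \citet{omgpt} pre-train a transformer $\TF$, called OMGPT, to predict optimal actions from histories, and they analyze it as a perturbation of a Bayes-optimal rule $\Alg$. Their main result (Theorem 5.9 there) bounds the regret in every fixed environment by
\[
\tilde O\Big(\Dx T+\E\Big[t_0+\sum_{t=t_0}^T \frac{d}{\lambda_{t-1}}\Big]\Big).
\]
Here $\Dx$ is the per-period cost of deviating from $\Alg$, $\lambda_t$ is the smallest eigenvalue of the accumulated information matrix, $t_0$ is the first period that starts with $\lambda_{t-1}>0$, and $\tilde O$ hides logarithms and model constants.

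The main obstacle is to control the posterior mean squared error by the random quantity $1/\lambda_{t-1}$. At a single alternative parameter, the likelihood ratio is easy to handle. The posterior involves a continuum of alternatives and a random normalizing constant, and the original proof deals with both by discretization.

We show that the concavity already assumed in the theorem makes discretization unnecessary. Our contributions are the following:
\begin{itemize}
\item We prove the bound from two elementary lemmas. One is a change of variables, and the other bounds two exponential moments at a single parameter value. The proof is self-contained and uses no net, covering number, union bound or tail integration.
\item We obtain the explicit inequality of \citet{omgpt} under the hypotheses used in their proof. Its term $C_r\sum_t\epsilon_t$ can be deleted, and its coefficient $16(4\Cs+1)$ can be lowered to $6(1+\Cs)$.
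\item We show that the same proof covers finite environment spaces and non-uniform priors, at a cost logarithmic in the number of environments or in the prior density ratio.
\end{itemize}

Section \ref{sec:lit} places the argument in the literature, and Section \ref{sec:setup} describes the model. Section \ref{sec:analysis} states the assumptions and results, and Section \ref{sec:conclusion} concludes. The complete proof is in Appendix \ref{app:proofs}. Appendix \ref{app:assumptions} explains how the original assumptions have to be read.

\section{Literature Review}
\label{sec:lit}

\subsection{Transformers for Sequential Decision Making}

\citet{lee2023} relate supervised pre-training on optimal actions to posterior sampling, and \citet{lin2023} study when pre-training imitates a given algorithm. \citet{wang2024} and \citet{omgpt} develop the Bayes-optimal view for operational problems. More recently, \citet{mukherjee2026} and \citet{tan2026} bound the Bayesian regret of in-context posterior sampling. Those guarantees average over the prior, while the theorem considered here holds environment by environment. We know of no proof of it other than the original one. We take from \citet{omgpt} the model, the assumptions, and the reduction of regret to posterior error.

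\subsection{Posterior Concentration}

The classical theory combines a prior mass condition with tests built from coverings \citep{ggv2000}. It is well known that the coverings can be dropped for a \emph{fractional} posterior, in which the likelihood is raised to a power $\eta<1$ \citep{walker2001,zhang2006,bpy2019}. We use the central step of that approach, which is to integrate an exponential moment inequality against the prior. For adaptive data this step is the method of mixtures \citep{robbins1970,abbasi2011}. The fractional theory does not directly apply here, because $\Alg$ uses the ordinary posterior. For ordinary posteriors with i.i.d.\ data, concavity is exploited by \citet{mou2019} through a diffusion process, and by \citet{brunel2026} to prove Bernstein--von Mises theorems.

\subsection{Shrinking a Convex Parameter Space}

Bounding an integral from below by its restriction to a shrunken copy of a convex domain is a device from universal portfolios \citep{blum1999} and online convex optimization \citep{hazan2007}. A related rescaling underlies the study of powers of log-concave densities by \citet{fmw2016}.

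The work closest to ours in technique is \citet{lyj2024}. They combine a uniform prior, a likelihood martingale and shrinkage toward the maximum likelihood estimator to construct confidence sequences for generalized linear models; see also \citet{clerico2025}. We shrink toward a point between the true parameter and an arbitrary alternative. This bounds the ordinary posterior by a fractional likelihood, and it needs neither an estimator nor a Lipschitz constant. The ingredients are thus known, and our contribution is to combine them into a short proof of this theorem.

\section{Problem Setup}
\label{sec:setup}

\paragraph{Environment Dynamics.}
Fix the true environment $\gamma\in\Gamma\subset\mathbb{R}^d$. In period $t=1,\dots,T$, an i.i.d.\ context $X_t$ arrives, and the history becomes
\[
H_t=(X_1,a_1,O_1,\dots,X_{t-1},a_{t-1},O_{t-1},X_t).
\]
The possibly randomized action $a_t=\TF(H_t)$ is then taken. Given $(H_t,a_t)$, the observation $O_t$ has density $\P_\gamma(\cdot\mid X_t,a_t)$. All densities are jointly measurable and are taken with respect to a measure that does not depend on the environment. The symbols $\E$ and $\P$ without subscripts refer to this process.

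\paragraph{Performance Metric.}
Let $r(x,a)$ be the expected reward in environment $\gamma$, and let $a_t^*$ maximize $r(X_t,\cdot)$. The quantity to be bounded is
\[
\Reg(\TF;\gamma)=\E\Big[\sum_{t=1}^T \big(r(X_t,a_t^*)-r(X_t,a_t)\big)\Big].
\]

\paragraph{Posterior.}
Let $\pi$ be the prior on $\Gamma$ and $\mathcal P_t$ the posterior given $H_t$. Define the posterior mean squared error
\[
V_t=\int_\Gamma\|u-\gamma\|_2^2\,\mathcal P_t(\mathrm du).
\]
The rule $\Alg$ minimizes the posterior expected loss of predicting the optimal action. It enters the analysis only through Assumption \ref{as:reward} below, as does the transformer.

\section{Regret Analysis of the Pre-trained $\TF$}
\label{sec:analysis}

We first give the idea. Let $e^{-L(u)}$ be the likelihood ratio of $u$ against $\gamma$. Its expectation is one, however far $u$ is from $\gamma$. In contrast, a small power $e^{-\eta L(u)}$ decays with the information gathered against $u$. Convexity lets us replace the posterior density by this power. The price is a factor whose logarithm is, with high probability, of order $d\log t+\log T$.

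\subsection{Assumptions}

The following are Assumptions 5.6--5.8 of \citet{omgpt}, written in the form that their proof uses. All constants are nonnegative.

\begin{assumption}[Environment Space]
\label{as:space}
\leavevmode
\begin{enumerate}
\item[(a)] The set $\Gamma$ is convex, $\|u\|_2\le\bar\gamma$ on $\Gamma$, and $\pi$ is normalized Lebesgue measure on $\Gamma$ (within its affine hull).
\item[(b)] No action loses more than $\bar r$ in one period against the optimal action. This holds if $0\le r\le\bar r$.
\item[(c)] The law of the contexts does not depend on the environment.
\end{enumerate}
\end{assumption}

\begin{assumption}[Observation Distribution]
\label{as:obs}
There are positive semidefinite matrices $\Delta(X,a)$ such that the following hold for all $X$, $a$ and $u\in\Gamma$. Write $q=(u-\gamma)^\top\Delta(X,a)(u-\gamma)$ and $\ell=\log\frac{\P_\gamma(O\mid X,a)}{\P_u(O\mid X,a)}$, where $O\sim\P_\gamma(\cdot\mid X,a)$.
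\begin{enumerate}
\item[(a)] The KL divergence $k=\E\ell$ satisfies $k\ge q$.
\item[(b)] The variable $\ell$ is sub-Gaussian: $\E e^{z(\ell-k)}\le e^{z^2\Cs q/2}$ for all $z\in\mathbb R$.
\item[(c)] For every $O$, the map $u\mapsto\log\P_u(O\mid X,a)$ is finite and concave on $\Gamma$, and its Hessian has operator norm at most $C_\Gamma>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Reward Gaps]
\label{as:reward}
For every history $H_t$,
\begin{align*}
\E\big[r(X_t,\Alg(H_t))-r(X_t,\TF(H_t))\mid H_t\big]&\le\Dx,\\
\E\big[r(X_t,a_t^*)-r(X_t,\Alg(H_t))\mid H_t\big]&\le C_rV_t.
\end{align*}
\end{assumption}

Convexity of $\Gamma$ and parts (b) and (c) of Assumption \ref{as:space} are implicit in the original, and its bound is false without them. The original also displays the two constants of Assumption \ref{as:obs} with different powers from those used in its proof. Appendix \ref{app:assumptions} gives the counterexamples and the conversion between the two conventions.

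\subsection{Regret Upper Bound}

Let $\lambda_t$ be the smallest eigenvalue of $\sum_{\tau\le t}\Delta(X_\tau,a_\tau)$. Let $t_0$ be the first $t\in\{2,\dots,T\}$ with $\lambda_{t-1}>0$, or $T+1$ if there is none. Define the deterministic quantities
\begin{equation}
\label{eq:params}
s_t=\frac{1}{1+\Cs+6C_\Gamma\bar\gamma^2(t-1)},\qquad
B_t=2(1+\Cs)\Big(d\log\frac1{s_t}+2\log T+1\Big).
\end{equation}
For $t\ge t_0$, the original bound is expressed through
\[
A_t=\frac{32\bar\gamma\sqrt d\,\big(C_\Gamma(t-1)+\lambda_{t-1}\big)}{\lambda_{t-1}},\qquad
\epsilon_t=\frac{16d}{\lambda_{t-1}}\log A_t,\qquad
K_t=\max\Big\{1,\Big(\frac{A_t}{\min\{\sqrt{\epsilon_t},1\}}\Big)^d\Big\}.
\]
The definition of $K_t$ requires $\epsilon_t>0$, and we assume this whenever $K_t$ appears.

\begin{theorem}[Regret Upper Bound]
\label{thm:main}
Under Assumptions \ref{as:space}--\ref{as:reward}, for any true environment $\gamma\in\Gamma$,
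\begin{equation}
\label{eq:main}
\Reg(\TF;\gamma)\le\Dx T+\bar r\,\E[t_0-1]
+C_r\,\E\Big[\sum_{t=t_0}^T\min\Big\{4\bar\gamma^2,\frac{B_t}{\lambda_{t-1}}\Big\}\Big]+4C_r\bar\gamma^2 .
\end{equation}
Moreover, for every $t\ge t_0$,
\begin{equation}
\label{eq:compare}
\min\Big\{4\bar\gamma^2,\frac{B_t}{\lambda_{t-1}}\Big\}\le 6(1+\Cs)\,\frac{\log(2K_tT)}{\lambda_{t-1}} .
\end{equation}
In particular, the inequality of \citet[Theorem 5.9]{omgpt} holds:
\begin{equation}
\label{eq:original}
\begin{aligned}
\Reg(\TF;\gamma)\le{}&\Dx T+\bar r\,\E[t_0-1]+C_r\,\E\Big[\sum_{t=t_0}^T\epsilon_t\Big]\\
&+16C_r(4\Cs+1)\,\E\Big[\sum_{t=t_0}^T\frac{\log(2K_tT)}{\lambda_{t-1}}\Big]+4C_r\bar\gamma^2 .
\end{aligned}
\end{equation}
\end{theorem}

Since $B_t=\tilde O(d)$, inequality \eqref{eq:main} already gives the rate in Section \ref{sec:intro}. Inequality \eqref{eq:compare} is only a translation into the original notation. If each period adds at least $\Delta_{\mathrm{Explore}}$ to the smallest eigenvalue, the rate becomes $\tilde O(\Dx T+d/\Delta_{\mathrm{Explore}})$.

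\begin{example}[Dynamic Pricing]
Let the demand be $\gamma^\top Z_t$ plus standard normal noise, where $Z_t=(X_t,a_tX_t)$ is bounded. Then Assumption \ref{as:obs} holds with $\Delta(X_t,a_t)=Z_tZ_t^\top/2$, $\Cs=2$ and $C_\Gamma=\sup\|Z_t\|_2^2$. Suppose that the other two assumptions hold with $\Dx=O(T^{-1/2})$. Suppose also that, with probability $1-O(1/T)$, we have $\lambda_t=\Omega(t/\sqrt T)$ after the first $\tilde O(\sqrt T)$ periods. Then \eqref{eq:main} gives regret $\tilde O(d\sqrt T)$. The truncation at $4\bar\gamma^2$ accounts for the early periods and the exceptional event.
\end{example}

\subsection{Regret Upper Bound on a Finite Space}

\begin{theorem}
\label{thm:finite}
Replace convexity and the Lebesgue prior by the condition that $\pi$ is uniform on a set $\Gamma$ of $n$ points, and drop Assumption \ref{as:obs}(c). Then \eqref{eq:main} holds with $B_t=2(1+\Cs)\log(nT)$.
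\end{theorem}

The corresponding coefficient in the problem-independent bound of \citet[Theorem 5.11]{omgpt} is $n\,(16\Cs\log(nT^2)+4)$.

\subsection{Discussions and Extensions}

\paragraph{Other Priors.}
Suppose that the prior has a density $w$ with respect to $\pi$, with $\sup w/\inf w\le\Lambda$. The posterior is then at most $\Lambda$ times the posterior under $\pi$. The right side of \eqref{eq:key} below is therefore multiplied by $\Lambda$, and $B_t$ increases only by $2(1+\Cs)\log\Lambda$.

\paragraph{Informative Contexts.}
Assumption \ref{as:space}(c) can be dropped if the context density itself satisfies the conditions of Assumption \ref{as:obs}. Each context then counts as one more observation in the proof, and \eqref{eq:main} holds with $2t-1$ in place of $t-1$ in \eqref{eq:params}.

\section{Conclusion}
\label{sec:conclusion}

The regret bound for OMGPT follows from a pointwise bound on a log-concave posterior and two exponential moments. The pointwise bound holds on every sample path, so neither adaptive actions nor a true parameter on the boundary of $\Gamma$ needs separate treatment. As in the original theorem, the exploration and accuracy of the pre-trained model are inputs to the bound. Deriving them from the training procedure is a separate question.

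\appendix

\section{Proofs for Section \ref{sec:analysis}}
\label{app:proofs}

Fix $t\in\{2,\dots,T\}$, and put $\eta=1/(1+\Cs)$ and $s=s_t$, so that $0<s\le\eta\le1$. For $u\in\Gamma$, let $\ell_\tau(u)$ and $k_\tau(u)$ be the log-likelihood ratio and the KL divergence of Assumption \ref{as:obs} in period $\tau$. Set
\[
L(u)=\sum_{\tau<t}\ell_\tau(u),\qquad D(u)=\sum_{\tau<t}k_\tau(u).
\]
By Assumption \ref{as:obs}, $L$ is convex, $L(\gamma)=0$, and $D(u)\ge\lambda_{t-1}\|u-\gamma\|_2^2$. The probabilities of contexts and actions cancel in Bayes' formula, so the density of $\mathcal P_t$ with respect to $\pi$ is
\[
p(u)=\frac{e^{-L(u)}}{Z},\qquad Z=\int e^{-L}\dpi .
\]
We use two lemmas, which are proved in Appendix \ref{app:lemmas}.

\begin{lemma}[Pointwise Bound]
\label{lem:point}
On every sample path and for every $u\in\Gamma$,
\[
p(u)\le s^{-d}\,e^{-\eta L(u)}\int e^{sL}\dpi .
\]
\end{lemma}

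\begin{lemma}[Exponential Moments]
\label{lem:moment}
For every fixed $u\in\Gamma$,
\[
\E\,e^{\eta D(u)/2-\eta L(u)}\le1\qquad\text{and}\qquad \E\,e^{sL(u)}\le e .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\textbf{Posterior error.} Let $M=\int e^{\eta D/2-\eta L}\dpi$ and $N=\int e^{sL}\dpi$. Jensen's inequality and Lemma \ref{lem:point} give
\begin{equation}
\label{eq:key}
\exp\Big(\frac\eta2\,\lambda_{t-1}V_t\Big)\le\int e^{\eta D/2}\,p\dpi\le s^{-d}MN .
\end{equation}
By Lemma \ref{lem:moment} and Tonelli's theorem, $\E M\le1$ and $\E N\le e$. Hence $\E\sqrt{MN}\le\sqrt e$ by Cauchy--Schwarz, and $\P(MN>eT^2)\le1/T$ by Markov's inequality. Taking logarithms in \eqref{eq:key}, we obtain
\begin{equation}
\label{eq:whp}
\P\big(\lambda_{t-1}V_t>B_t\big)\le 1/T .
\end{equation}

\textbf{Regret.} Passing from $\TF$ to $\Alg$ costs at most $\Dx$ per period. Given $H_t$, the loss of $\Alg$ against $a_t^*$ is at most $\bar r$ if $t<t_0$, and at most $C_rV_t$ otherwise. The event $\{t\ge t_0\}$ is determined by $H_t$, so
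\[
\Reg(\TF;\gamma)\le\Dx T+\bar r\,\E[t_0-1]+C_r\,\E\Big[\sum_{t=t_0}^TV_t\Big].
\]
Always $V_t\le4\bar\gamma^2$. For $t\ge t_0$ we also have $V_t\le B_t/\lambda_{t-1}$, except on the event in \eqref{eq:whp}. That event contributes at most $4\bar\gamma^2/T$ to the expectation in each period. This proves \eqref{eq:main}.

\textbf{Original constants.} Let $t\ge t_0$, and write $\lambda=\lambda_{t-1}$ and $G=C_\Gamma(t-1)+\lambda$. By definition, $K_t^{1/d}$ is at least $A_t$ and at least $A_t/\sqrt{\epsilon_t}$. Since $0<\log A_t\le A_t$,
\[
K_t^{3/d}\ge\frac{A_t^3}{\epsilon_t}\ge\frac{\lambda A_t^2}{16d}=\frac{64\bar\gamma^2G^2}{\lambda}\ge64\bar\gamma^2G .
\]
If $\lambda\bar\gamma^2\le1+\Cs$, then $4\bar\gamma^2\le4(1+\Cs)/\lambda$, and \eqref{eq:compare} follows from $4\le6\log2$. Otherwise $1/s_t\le6\bar\gamma^2G\le K_t^{3/d}$, and
\[
B_t\le2(1+\Cs)(3\log K_t+2\log T+1)\le6(1+\Cs)\log(2K_tT).
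\]
Thus \eqref{eq:compare} holds in both cases. Inequality \eqref{eq:original} follows because $\epsilon_t>0$ and $6(1+\Cs)\le16(4\Cs+1)$.
\end{proof}

\paragraph{Discussion of the Technique.}
The original proof chooses, for each error level, a packing of $\Gamma$ that contains $\gamma$ and whose radius depends on $\lambda_{t-1}$. It applies a union bound over the centers, compares each ball with a translate around $\gamma$, estimates the size of the packing, and integrates over the error level. Inequality \eqref{eq:key} replaces all of these steps. It also avoids two delicate points of that route: the packing depends on the data, and a translated ball may leave $\Gamma$.

\subsection{Proof of Theorem \ref{thm:finite}}

\begin{proof}
The posterior probability of $u$ is $e^{-L(u)}/\sum_{v\in\Gamma}e^{-L(v)}$. The denominator includes the term $e^{-L(\gamma)}=1$, so this probability is at most $\min\{1,e^{-L(u)}\}\le e^{-\eta L(u)}$. Hence \eqref{eq:key} holds with right side $nM$. The first bound of Lemma \ref{lem:moment} does not use Assumption \ref{as:obs}(c), and it gives $\P(M>T)\le1/T$. This yields \eqref{eq:whp} with the stated $B_t$, and the regret step is unchanged.
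\end{proof}

\subsection{Proofs of Lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:point}]
Fix $u$ and consider the map
\[
\phi(v)=(1-\eta)u+(\eta-s)\gamma+sv .
\]
This is a convex combination of $u$, $\gamma$ and $v$. So $\phi$ maps $\Gamma$ into itself, and $L(\phi(v))\le(1-\eta)L(u)+sL(v)$. It multiplies volumes by $s^{\dim\Gamma}\ge s^d$. Restricting the integral $Z$ to $\phi(\Gamma)$ gives
\[
Z\ge s^d\int e^{-L\circ\phi}\dpi
\ge s^d\,e^{-(1-\eta)L(u)}\int e^{-sL}\dpi
\ge\frac{s^d\,e^{-(1-\eta)L(u)}}{\int e^{sL}\dpi},
\]
where the last step is Cauchy--Schwarz. Substitute this into $p(u)=e^{-L(u)}/Z$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Write $\E_\tau$ for expectation given $(H_\tau,a_\tau)$, and abbreviate $\ell=\ell_\tau(u)$ and $k=k_\tau(u)$. For $|z|\le\eta$ we have $|z|\Cs\le1$. Parts (a) and (b) of Assumption \ref{as:obs} therefore give $\E_\tau e^{z\ell}\le e^{zk+|z|k/2}$. In particular,
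\begin{equation}
\label{eq:step}
\E_\tau e^{-\eta\ell}\le e^{-\eta k/2},\qquad \E_\tau e^{s\ell}\le e^{3sk/2}.
\end{equation}
The first inequality says that each factor $e^{\eta k_\tau(u)/2-\eta\ell_\tau(u)}$ has conditional mean at most one. Conditioning successively on $\tau=t-1,\dots,1$ proves the first claim.

For the second claim we need an upper bound on $k$. By Assumption \ref{as:obs}(c), the function $v\mapsto\ell_\tau(v)-\frac{C_\Gamma}2\|v-\gamma\|_2^2$ is concave, and it vanishes at $\gamma$. At $w=(1-\eta)\gamma+\eta u$ this gives $\ell_\tau(w)\ge\eta\ell-\frac{\eta C_\Gamma}{2}\|u-\gamma\|_2^2$. The densities are positive, so the likelihood ratio $e^{-\ell_\tau(w)}$ has conditional mean one. Together with \eqref{eq:step},
\[
1=\E_\tau e^{-\ell_\tau(w)}\le\exp\Big(\frac\eta2\big(C_\Gamma\|u-\gamma\|_2^2-k\big)\Big).
\]
Hence $k\le C_\Gamma\|u-\gamma\|_2^2\le4C_\Gamma\bar\gamma^2$. The second inequality in \eqref{eq:step} and successive conditioning now give
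\[
\E\,e^{sL(u)}\le\exp\big(6sC_\Gamma\bar\gamma^2(t-1)\big)\le e,
\]
by the choice of $s$ in \eqref{eq:params}.
\end{proof}

\section{More Details on the Assumptions}
\label{app:assumptions}

Nothing in this appendix is needed for the proofs above.

\subsection{Conventions for the Constants}

\citet{omgpt} call the log-likelihood ratio ``$\Cs\sqrt q$-sub-Gaussian'', and the proof of their Lemma C.1 uses the variance proxy $\Cs q$. We follow that proof. If the proxy is instead $c^2q$, Theorem \ref{thm:main} applies with $\Cs=c^2$. Inequality \eqref{eq:original} with $c$ in place of $\Cs$ still follows for $c\le10$, since then $6(1+c^2)\le16(4c+1)$. It can fail for large $c$, as shown below.

Their Assumption 5.7 bounds the \emph{square} of the Hessian norm by $C_\Gamma$, and the proof of their Lemma C.2 bounds the norm itself by $C_\Gamma$. We again follow the proof. For $C_\Gamma\ge1$, the squared condition implies ours, so \eqref{eq:original} holds verbatim. For $C_\Gamma<1$ under the squared condition, we claim \eqref{eq:original} only with $\sqrt{C_\Gamma}$ in place of $C_\Gamma$. This changes only the arguments of the logarithms.

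\subsection{Necessity of the Implicit Conditions}

The examples use the following model. Let $\Gamma\subseteq[0,1]$, let actions lie in $[0,1]$, and fix $\rho\in(0,1]$ and $m\ge1$. In each period of environment $u$, an independent Bernoulli$(\rho)$ variable $I$ is drawn, and a signal $Y\sim\mathcal N(u,1/m)$ is revealed if $I=1$. The reward is $1+I\,(1/m-(a-Y)^2)/\rho$, whose mean is $1-(a-u)^2$. Let both $\TF$ and $\Alg$ play the posterior mean, and let $\gamma=0$.

By Jensen's inequality, we may take $\Dx=0$ and $\bar r=\bar\gamma=C_r=1$. The log-likelihood ratio is $I\,(mu^2/2-\sqrt m\,u\,\xi)$ with $\xi$ standard normal. So $\Delta=\rho m/2$, $\lambda_t=\rho mt/2$ and $t_0=2$, and $C_\Gamma=m^2$ is valid under either convention. By Hoeffding's lemma, $(m^2/16+m)u^2$ is a variance proxy. This equals $c^2q$ with $c^2=(m/8+2)/\rho$.

\begin{itemize}
\item \textbf{Convexity.} Take $\rho=m=1$ and $\Gamma=\{0\}\cup[1/2,1]$. The posterior stays on $[1/2,1]$, so the regret is at least $T/4$. The right side of \eqref{eq:original} is $O(\log^2T)$.

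\item \textbf{Contexts.} Take $\rho=m=1$ and $\Gamma=[0,1]$. Let the context be $1$ in the environments $0<u<1/2$ and $0$ in all others. The posterior again stays on $[1/2,1]$, with the same contradiction. The original model permits such dependence, but the likelihood ratio in the proof of its Lemma C.3 contains only the observation factors.

\item \textbf{The constant $\bar r$.} Suppose that $\bar r$ is only an upper bound on the rewards. Subtracting a large constant from all rewards leaves the regret unchanged and makes the right side of \eqref{eq:original} negative. If no bound on the reward gaps is available, Assumption \ref{as:reward} allows $4C_r\bar\gamma^2$ in place of $\bar r$.

\item \textbf{The sub-Gaussian constant.} Take $\Gamma=[0,1]$, $T=100$ and $\rho=1/200$. With probability at least $1/2$ no signal arrives, and then every action is $1/2$. So the regret is at least $12.5$. With $c=O(\sqrt m)$ in place of $\Cs$, the right side of \eqref{eq:original} is $5+O(\log m/\sqrt m)$, which is smaller for large $m$.
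\end{itemize}

\end{document}
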